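\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{OPTIMAL REFLECTION OF AN INVENTORY WITH\\ UNKNOWN DEMAND TREND: A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-sided singular control of a Brownian inventory whose drift is
unobservable and takes one of two values. Costs are discounted, interventions
are charged proportionally, and the running cost is convex, continuously
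differentiable and subject to growth conditions. Federico, Ferrari and
Rodosthenous proved that it is optimal to reflect the inventory at the two free
boundaries of a game of optimal stopping. We give a short, self-contained proof
of their theorem. We show from first-order conditions that every optimal control
solves the reflection problem, and then that this problem has at most one
solution. The argument needs no Hamilton--Jacobi--Bellman equation, no regularity
of the control problem's value function and no separate construction of the
reflected process. It also shows that the optimal control is unique even when
the running cost is not strictly convex.
\end{abstract}

\section{Introduction}

This paper is about managing an inventory while learning the trend of its
demand. If the trend is known, the classical solution keeps the inventory between
two constant levels (see \cite{HT}). Federico, Ferrari and Rodosthenous
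\cite{FFR} solved the problem for a hidden trend with two possible values, and
found that the two levels become functions of the manager's current belief. Our
aim is to give a simpler proof of their main theorem.

\medskip
\noindent\textbf{The model and the result.}
The uncontrolled inventory is a Brownian motion with drift
$\mu\in\{\mu_0,\mu_1\}$. The manager sees the inventory but not $\mu$, and may
add or remove stock at unit costs $K^+$ and $K^-$. Holding and shortage are
charged through a convex function $C$. The information gathered about $\mu$ is
summarised by a likelihood ratio process $\Phi$. An associated zero-sum game of
optimal stopping (Dynkin game) has two free boundaries $b_+<b_-$, and
\cite[Theorem 6.1]{FFR} states that the control reflecting the inventory at
$b_+(\Phi_t)$ and $b_-(\Phi_t)$ is optimal, and is the only optimal control if
$C$ is strictly convex. Theorem \ref{thm:main} below proves this, including the
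existence of the reflecting control, under Assumption \ref{ass:C}, which is
implied by the hypotheses of \cite{FFR}. Strict convexity turns out to be
unnecessary.

\medskip
\noindent\textbf{Our contribution, approach and relation to earlier work.}
The proof in \cite{FFR} is a verification. After obtaining an optimal control
and the link with the game from the theory in \cite{KW}, its authors show that
the value function is semiconcave, is a viscosity solution of the
Hamilton--Jacobi--Bellman (HJB) equation, is $C^1$, and solves a parabolic
equation classically in the transformed inaction region. They then build the
reflected process by the iteration of \cite{FP}, prove that it spends no time on
the boundaries, and apply It\^o's formula to mollifications of the value
function. More recent treatments of neighbouring problems also pass through
regularity theory. The ergodic inventory problem with partial observation in
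\cite{CCF} is solved by verification, using the $C^1$-regularity of the game's
value. The nondegenerate investment problem in \cite{JKPR} is solved through the
switching decomposition of \cite{GT}, a Sobolev solution of a double obstacle
problem and the continuity of its free boundaries.

We start from an optimal control instead of a candidate. Let $X$ be the optimally
controlled inventory and $\Lambda_t$ the conditional expected cost of holding one
more unit from time $t$ onwards. The first-order conditions confine $\Lambda$
between two barriers and allow interventions only when a barrier is touched. We
deduce that $\Lambda_t$ is the discounted value of the game at $(X_t,\Phi_t)$, so
the control acts only in the stopping regions. Moreover, $X$ cannot stay strictly
beyond a free boundary during a time interval: $\Lambda$ would have to follow a
barrier, whereas its drift differs from that of the barrier. Hence the optimal
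control solves the reflection problem, and a direct comparison shows that no other
control does. About the game we need only continuity and monotonicity of its value
and elementary bounds on its boundaries.

Most of the ingredients are classical, and we include their proofs. Existence by
Koml\'os' theorem is as in \cite{KW,FP}. First-order conditions of the kind we
use appear in \cite{CH,BR}. That an optimal control produces a saddle point of the
game is due to Karatzas and Wang \cite{KW} (see also \cite{Bo}); we derive it by
the argument familiar from doubly reflected backward equations \cite{CK}. The
monotonicity in the belief follows the comparison idea of \cite{FFR}. Showing that
a given optimal control solves a Skorokhod problem is also the strategy of
\cite{Kr,DF}, where it is carried out through the HJB equation and nearly optimal
reflections in approximating domains. Our contribution is to observe that here the
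first-order conditions alone do this work, so that the regularity analysis, the
construction of the reflection and the verification in
\cite[Sections 5 and 6]{FFR} can all be dispensed with.

\medskip
\noindent\textbf{Structure of the paper.}
Section \ref{sec:model} formulates the problem and shows that it has a solution.
Section \ref{sec:game} introduces the game and its boundaries. Section
\ref{sec:foc} identifies the marginal cost process, and Section \ref{sec:main}
proves the theorem. Section \ref{sec:reg}, which the proof does not use, recovers
the $C^1$-regularity of the value function and the Lipschitz continuity of the
transformed boundaries. We do not revisit the second-order regularity, smooth fit
and integral equations, which are separate results of \cite{FFR}.

\section{Problem Formulation and Existence of an Optimal Control}
\label{sec:model}

Let $\Omega$ be the space of continuous real paths on $[0,\infty)$ starting at
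zero, with Wiener measure $\Q$, expectation $\E$ and coordinate process $W$. We
write $(\F^o_t)$ for the raw filtration of $W$ and $(\F_t)$ for its augmentation,
to which adaptedness and stopping times refer. Since controls and stopping times
will be functionals of $W$, the choice of the canonical space is no restriction.

An \emph{increasing process} is an adapted, right-continuous, nondecreasing
process $A$ with $A_{0-}=0$. The set $\mathcal A$ of admissible controls consists
of all adapted, right-continuous processes $P$ of locally bounded variation with
$P_{0-}=0$, and $P=P^+-P^-$ denotes the minimal decomposition into increasing
processes. Stieltjes integrals include the mass at time zero.

Fix $\mu_0<\mu_1$ and $\eta,\rho,K^+,K^->0$, and let $\gamma:=(\mu_1-\mu_0)/\eta$.
For $(x,\varphi)\in\R\times(0,\infty)$ and $P\in\mathcal A$, set
\[
X^P_t:=x+\mu_0t+\eta W_t+P_t,\qquad
\Phi_t:=\varphi e^{\gamma W_t-\gamma^2t/2},\qquad
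D_t:=e^{-\rho t}(1+\Phi_t),
\]
with $D_\infty:=0$. The problem addressed by \cite[Theorem 6.1]{FFR} is
\begin{equation}\label{eq:V}
\overline V(x,\varphi):=\inf_{P\in\mathcal A}J_{x,\varphi}(P),\qquad
J_{x,\varphi}(P):=\E\int_0^\infty D_t\big(C(X^P_t)\,\dd t
+K^+\dd P^+_t+K^-\dd P^-_t\big).
\end{equation}
To interpret it, let $\varphi$ be the prior odds of $\mu=\mu_1$. Then
$(1+\Phi_t)/(1+\varphi)$ is the density of the law of the observations up to time
$t$ with respect to their law given $\mu=\mu_0$, so that
$J_{x,\varphi}(P)/(1+\varphi)$ is the manager's expected cost. The following
\textbf{standing assumption} is in force throughout.

\begin{assumption}\label{ass:C}
The function $C:\R\to[0,\infty)$ is convex and continuously differentiable, and
for some $\alpha,p>0$:
\begin{enumerate}
\item[(i)] $C(x)\le\alpha(1+|x|^p)$ and $|C'(x)|\le\alpha(1+C(x))$ for all $x\in\R$;
\item[(ii)] $C'(x)\to\pm\infty$ as $x\to\pm\infty$.
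\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumption 2.1]{FFR}; the bound on $C'$ is
obtained by letting $x'\to x$ in part (ii) there. Since
$\E[\Phi_tf(W_t)]=\varphi\,\E f(W_t+\gamma t)$, polynomial growth gives
$\overline V(x,\varphi)\le J_{x,\varphi}(0)<\infty$.

We next rewrite the cost as a single integral. Consider the finite measure
$m:=D_t(\omega)\,\Q(\dd\omega)\,\dd t$ on $\Omega\times[0,\infty)$. For a
progressively measurable $f\in L^1(m)$, let
\[
U^f_t:=\E\Big[\int_t^\infty D_sf_s\,\dd s\,\Big|\,\F_t\Big],\qquad U^f_\infty:=0 .
\]
The process $U^f+\int_0^\cdot D_sf_s\,\dd s$ is a uniformly integrable martingale
of a Brownian filtration, so we may and do take $U^f$ continuous. Since $\Phi$ is
a martingale, $\rho U^1=D$. If $A$ is an increasing process, and $f\ge0$ or $A$ is
bounded, then
\begin{equation}\label{eq:fubini}
\int fA\,\dd m=\E\int_0^\infty U^f_t\,\dd A_t .
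\end{equation}
Indeed, $A_t=\int_0^\infty\one_{\{\theta_r\le t\}}\dd r$ with
$\theta_r:=\inf\{t:A_t\ge r\}$, so both sides equal
$\int_0^\infty\E[U^f_{\theta_r}]\,\dd r$ by Fubini's theorem and optional
sampling. Taking $f=\rho$ gives $J_{x,\varphi}(P)=I(P^+,P^-)$, where
\[
I(A,B):=\int\big(C(X^0+A-B)+\rho K^+A+\rho K^-B\big)\,\dd m
\]
for increasing processes $A,B$. The functional $I$ is convex, and minimality of
the decomposition yields
\begin{equation}\label{eq:IJ}
I(A,B)\ge J_{x,\varphi}(A-B)\ge\overline V(x,\varphi).
\end{equation}

\begin{proposition}\label{prop:exist}
For every $(x,\varphi)$, Problem \eqref{eq:V} has an optimal control.
\end{proposition}

\begin{proof}
Koml\'os' theorem \cite{Ko} states that a sequence bounded in $L^1$ of a finite
measure has a subsequence all of whose further subsequences converge almost
everywhere, in the Ces\`aro sense, to one integrable limit. If $(P^n)$ is a
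minimising sequence, then $(P^{n,+})$ and $(P^{n,-})$ are bounded in $L^1(m)$.
Along a common subsequence, their Ces\`aro means $A^n$ and $B^n$ therefore have
finite limits $m$-a.e. Set $A_t:=\lim_{s\downarrow t}\liminf_nA^n_s$, and define
$B$ likewise. These are increasing processes. As a monotone path has only
countably many jumps, $(A^n,B^n)\to(A,B)$ $m$-a.e. Fatou's lemma and convexity
give $I(A,B)\le\liminf_nI(A^n,B^n)\le\overline V(x,\varphi)$, so $A-B$ is optimal
by \eqref{eq:IJ}.
\end{proof}

\section{The Related Optimal Stopping Game}
\label{sec:game}

For stopping times $\tau,\sigma$ with values in $[0,\infty]$, let
\[
G(\tau,\sigma):=\E\Big[\int_0^{\tau\wedge\sigma}D_tC'(X^0_t)\,\dd t
-K^+D_\tau\one_{\{\tau<\sigma\}}+K^-D_\sigma\one_{\{\sigma<\tau\}}\Big],
\]
and define
\[
\overline v(x,\varphi):=\inf_\sigma\sup_\tau G(\tau,\sigma),\qquad
v(x,\varphi):=\frac{\overline v(x,\varphi)}{1+\varphi}.
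\]
The choices $\tau=0$ and $\sigma=0$ show that $-K^+\le v\le K^-$. The free
boundaries are
\[
b_+(\varphi):=\sup\{x:v(x,\varphi)=-K^+\},\qquad
b_-(\varphi):=\inf\{x:v(x,\varphi)=K^-\}.
\]
We also set $x_+:=\min\{x:C'(x)\ge-\rho K^+\}$ and
$x_-:=\max\{x:C'(x)\le\rho K^-\}$.

\begin{proposition}\label{prop:game}
The function $v$ and the boundaries $b_\pm$ satisfy:
\begin{enumerate}
\item[(i)] $v$ is continuous and nondecreasing in each variable. Consequently,
$b_\pm$ are nonincreasing and
\begin{equation}\label{eq:regions}
v(x,\varphi)=-K^+\iff x\le b_+(\varphi),\qquad
v(x,\varphi)=K^-\iff x\ge b_-(\varphi).
\end{equation}
\item[(ii)] $b_\pm$ are bounded, and $b_+\le x_+<x_-\le b_-$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Proof of (i).} We remove the weight $L_t:=(1+\Phi_t)/(1+\varphi)$ by a change
of measure. Write $\Phi_t/(1+\Phi_t)=\pi(t,W_t)$. The function $\pi(t,w)$ takes
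values in $(0,1)$, is Lipschitz in $w$, and is continuous and increasing in the
parameter $\varphi$. Hence the equation
\[
\Gamma_t=W_t+\gamma\int_0^t\pi(s,\Gamma_s)\,\dd s
\]
has a unique solution for every path of $W$. By Gronwall's lemma and comparison for
ordinary differential equations, $\Gamma_t$ is continuous and nondecreasing in
$\varphi$. The map $\Gamma:\Omega\to\Omega$ is a homeomorphism, and both $\Gamma$
and $\Gamma^{-1}$ are nonanticipating. Thus $\tau\mapsto\tau\circ\Gamma$ permutes
the $(\F^o_{t+})$-stopping times. We may restrict the game to these, because every
stopping time is a.s.\ equal to one of them \cite[Lemma I.1.19]{JS}.

Since $\dd L_t=\gamma\pi(t,W_t)L_t\,\dd W_t$, Girsanov's theorem says that
$\Gamma^{-1}$ is a Brownian motion on $[0,T]$ under $L_T\cdot\Q$. In other words,
$\E[L_TF]=\E[F\circ\Gamma]$ for $\F^o_T$-measurable $F\ge0$. We apply this to each
term of $G$, using optional sampling and letting $T\to\infty$ in the last two. The
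result is $G(\tau,\sigma)=(1+\varphi)H(\tau\circ\Gamma,\sigma\circ\Gamma)$, where
\[
H(\tau,\sigma):=\E\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}C'(S_t)\,\dd t
-K^+e^{-\rho\tau}\one_{\{\tau<\sigma\}}+K^-e^{-\rho\sigma}\one_{\{\sigma<\tau\}}\Big]
\]
and $S_t:=x+\mu_0t+\eta\Gamma_t$. Therefore $v=\inf_\sigma\sup_\tau H$. Note that
\begin{equation}\label{eq:S}
x+\mu_0t+\eta W_t\le S_t\le x+\mu_1t+\eta W_t .
\end{equation}
Now $(x,\varphi)$ enters $H$ only through $C'(S_t)$, which is nondecreasing in each
variable; hence so is $v$. If $S$ and $\widetilde S$ correspond to two initial
points, the values of $v$ at these points differ by at most
$\E\int_0^\infty e^{-\rho t}|C'(S_t)-C'(\widetilde S_t)|\,\dd t$. Continuity follows
by dominated convergence, thanks to \eqref{eq:S} and the polynomial growth of $C'$.

\emph{Proof of (ii).} From
$1=e^{-\rho(\tau\wedge\sigma)}+\int_0^{\tau\wedge\sigma}\rho e^{-\rho t}\dd t$ we get
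\begin{equation}\label{eq:H}
H(\tau,\sigma)+K^+=\E\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}\big(C'(S_t)+\rho K^+\big)\dd t
+e^{-\rho\sigma}\big(K^+\one_{\{\sigma\le\tau\}}+K^-\one_{\{\sigma<\tau\}}\big)\Big].
\end{equation}
Let $x>x_+$ and take $\tau:=1\wedge\inf\{t:S_t\le x_+\}$. The integrand is
nonnegative up to time $\tau$. Its integral $\xi$ over $[0,\tau]$ is positive with
positive probability since, by \eqref{eq:S}, $S$ can exceed any given level before
$\tau$. For every $\sigma$, the right-hand side of \eqref{eq:H} is at least
$\E[\xi\wedge K^+e^{-\rho}]>0$. Thus $v(x,\varphi)>-K^+$, which proves $b_+\le x_+$.

Next, take $\sigma:=\inf\{t:t+W_t^2\ge1\}\le1$. Then $S\le x+|\mu_1|+\eta$ on
$[0,\sigma]$, and for every $\tau$,
\[
\Q(\sigma\le\tau)\le\E[\tau\wedge\sigma+W^2_{\tau\wedge\sigma}]=2\,\E[\tau\wedge\sigma].
\]
So \eqref{eq:H} is nonpositive for all $\tau$ whenever
$C'(x+|\mu_1|+\eta)+\rho K^+\le-2e^\rho(K^++K^-)$. By Assumption \ref{ass:C}(ii),
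$b_+$ is bounded below.

Each argument uses one stopping time that works against all replies, so the order
of the infimum and supremum plays no role. Exchanging the players and reversing
the signs therefore gives the two bounds for $b_-$.
\end{proof}

\section{First-Order Conditions and the Marginal Cost Process}
\label{sec:foc}

Let $P\in\mathcal A$ and write $X:=X^P$. If $C'(X)\in L^1(m)$, we define the
\emph{marginal cost process} $\Lambda$ and its distances from two barriers by
\[
\Lambda:=U^{C'(X)},\qquad Z^\pm:=K^\pm D\pm\Lambda=U^{\rho K^\pm\pm C'(X)} .
\]
We call $P$ \emph{critical at $(x,\varphi)$} if $C'(X)\in L^1(m)$ and, almost surely,
\begin{equation}\label{eq:foc}
Z^\pm_t\ge0\quad\text{for all }t\ge0,\qquad\int_0^\infty Z^\pm_t\,\dd P^\pm_t=0 .
\end{equation}

\begin{proposition}\label{prop:foc}
Every control that is optimal at $(x,\varphi)$ is critical at $(x,\varphi)$.
\end{proposition}

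\begin{proof}
By Assumption \ref{ass:C}(i), $\log(1+C)$ is $\alpha$-Lipschitz, and hence
\begin{equation}\label{eq:dom}
|C'(X+h)|\le\alpha e^{\alpha|h|}\big(1+C(X)\big),\qquad h\in\R .
\end{equation}
For an optimal $P$ we have $C(X)\in L^1(m)$, so $C'(X)\in L^1(m)$. For every bounded
increasing process $A$, dominated convergence and \eqref{eq:fubini} give
\[
\frac{\dd}{\dd\varepsilon}I(P^++\varepsilon A,P^-)\Big|_{\varepsilon=0}
=\int\big(C'(X)+\rho K^+\big)A\,\dd m=\E\int_0^\infty Z^+_t\,\dd A_t .
\]
This derivative is nonnegative by \eqref{eq:IJ}. Choosing
$A=\one_{\{Z^+_t<0\}}\one_{[t,\infty)}$ shows that $Z^+_t\ge0$ a.s.\ for each $t$,
and then for all $t$ by continuity. For $A=P^+\wedge n$, the process
$P^++\varepsilon A$ is increasing also when $-1\le\varepsilon<0$, so the derivative
vanishes. Thus $\int_0^\infty Z^+_t\,\dd(P^+_t\wedge n)=0$ a.s., and we let
$n\to\infty$. Perturbing $P^-$ gives the assertions on $Z^-$.
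\end{proof}

The next result expresses $\Lambda$ as a function of the current state.

\begin{proposition}\label{prop:key}
If $P$ is critical at $(x,\varphi)$, then $\Lambda_0=\overline v(x,\varphi)$ and,
almost surely,
\begin{equation}\label{eq:key}
\Lambda_t=D_t\,v(X_t,\Phi_t)\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1. The initial value.} Let $\sigma^\star:=\inf\{t:Z^-_t=0\}$. By
\eqref{eq:foc}, $P^-$ vanishes on $[0,\sigma^\star)$, so $C'(X)\ge C'(X^0)$ there.
For any stopping time $\tau$, we have $\Lambda_\tau\ge-K^+D_\tau$, while
$\Lambda_{\sigma^\star}=K^-D_{\sigma^\star}\ge0$. Optional sampling therefore gives
\[
\Lambda_0=\E\Big[\int_0^{\tau\wedge\sigma^\star}D_tC'(X_t)\,\dd t
+\Lambda_{\tau\wedge\sigma^\star}\Big]\ge G(\tau,\sigma^\star).
\]
In the same way, $\tau^\star:=\inf\{t:Z^+_t=0\}$ satisfies
$\Lambda_0\le G(\tau^\star,\sigma)$ for every $\sigma$. Hence
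\[
\overline v(x,\varphi)\le\sup_\tau G(\tau,\sigma^\star)\le\Lambda_0
\le\inf_\sigma G(\tau^\star,\sigma)\le\overline v(x,\varphi).
\]

\emph{Step 2. Restarting at time $t$.} Fix $t\ge0$, and let
$\omega\oplus\widetilde\omega$ be the path that follows $\omega$ up to time $t$ and
continues with the increments of $\widetilde\omega$. Under $\Q\otimes\Q$ it has law
$\Q$. For fixed $\omega$, consider the control
\[
\widetilde P_s:=P_{t+s}(\omega\oplus\cdot)-P_t(\omega),\qquad s\ge0,
\]
with initial point $(X_t(\omega),\Phi_t(\omega))$, and mark the associated objects
with a tilde. By Fubini's theorem, for almost every $\omega$ we have
$\widetilde P\in\mathcal A$, $C'(\widetilde X)\in L^1(\widetilde m)$ and, almost surely,
\[
\widetilde X_s=X_{t+s}(\omega\oplus\cdot),\qquad
\widetilde D_s=e^{\rho t}D_{t+s}(\omega\oplus\cdot),\qquad
\widetilde\Lambda_s=e^{\rho t}\Lambda_{t+s}(\omega\oplus\cdot).
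\]
The last identity holds because both sides are obtained from
$e^{\rho t}\int_{t+s}^\infty D_rC'(X_r)\,\dd r$ by integrating out the increments
after time $t+s$. By right-continuity, adaptedness and these identities need only
be checked for rational $s$, so a single null set of $\omega$ is excluded.

The processes $\widetilde P^\pm$ are the increments of $P^\pm$ after time $t$. Thus
$\widetilde P$ inherits \eqref{eq:foc} and is critical at
$(X_t(\omega),\Phi_t(\omega))$, for almost every $\omega$. Step 1 gives
$e^{\rho t}\Lambda_t=\overline v(X_t,\Phi_t)$ a.s., which is \eqref{eq:key} at time
$t$. Both sides of \eqref{eq:key} are right-continuous, since $v$ is continuous, so
the identity holds for all $t$ simultaneously.
\end{proof}

\section{Reflection Problem and Optimal Control}
\label{sec:main}

We say that $P\in\mathcal A$ \emph{solves the reflection problem} if, almost surely,
$X:=X^P$ satisfies
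\begin{gather}
b_+(\Phi_t)\le X_t\le b_-(\Phi_t)\quad\text{for almost every }t\ge0,\label{eq:R1}\\
\int_0^\infty\one_{\{X_t>b_+(\Phi_t)\}}\,\dd P^+_t
=\int_0^\infty\one_{\{X_t<b_-(\Phi_t)\}}\,\dd P^-_t=0 .\label{eq:R2}
\end{gather}

\begin{remark}
This is equivalent to the definition in \cite[(6.1)]{FFR}. There, \eqref{eq:R2} is
written with $X_{t-}$ in place of $X_t$, and no jump may cover a part of
$(b_+(\Phi_t),b_-(\Phi_t))$ of positive length. The two versions agree on the
continuous parts of $P^\pm$, which do not charge the countably many jump times. At
an upward jump, since $b_+<b_-$, the two requirements of \cite{FFR} together say
exactly that $X_t\le b_+(\Phi_t)$. Downward jumps are symmetric.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:C} hold and let $(x,\varphi)\in\R\times(0,\infty)$. Up to
indistinguishability, the reflection problem \eqref{eq:R1}--\eqref{eq:R2} has
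exactly one solution $\widehat P\in\mathcal A$, and $\widehat P$ is the unique
optimal control for Problem \eqref{eq:V}.
\end{theorem}

\begin{proof}
An optimal control exists by Proposition \ref{prop:exist}, so the following two
steps suffice.

\emph{Step 1. Every optimal control solves the reflection problem.} Let $P$ be
optimal. By Propositions \ref{prop:foc} and \ref{prop:key},
$Z^\pm_t=D_t\big(K^\pm\pm v(X_t,\Phi_t)\big)$. In view of \eqref{eq:regions},
\begin{equation}\label{eq:zeros}
Z^+_t=0\iff X_t\le b_+(\Phi_t),\qquad Z^-_t=0\iff X_t\ge b_-(\Phi_t).
\end{equation}
Hence \eqref{eq:R2} follows from \eqref{eq:foc}.

To prove \eqref{eq:R1}, fix $t>0$ and let
$\theta:=\inf\{s\ge t:X_s\ge b_+(\Phi_s)\}$, a stopping time by the d\'ebut theorem.
If $\theta>t$, then $Z^+$ vanishes on $[t,\theta)$ by \eqref{eq:zeros}, and therefore
also at $\theta$. So $Z^+_t=Z^+_\theta$ in all cases, and
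\[
0=\E\big[Z^+_t-Z^+_\theta\big]=\E\int_t^\theta D_s\big(C'(X_s)+\rho K^+\big)\,\dd s .
\]
On $[t,\theta)$ we have $X_s<b_+(\Phi_s)\le x_+$, so the integrand is strictly
negative. Thus $\theta=t$ a.s. The monotone function $b_+$ has at most countably many
discontinuities and $\Phi_t$ has a density, so $b_+$ is a.s.\ continuous at $\Phi_t$.
By right-continuity of $(X,\Phi)$, we conclude that $X_t\ge b_+(\Phi_t)$ a.s. The same
argument with $Z^-$ gives $X_t\le b_-(\Phi_t)$ a.s., and Fubini's theorem yields
\eqref{eq:R1}.

\emph{Step 2. The reflection problem has at most one solution.} We first note that
\eqref{eq:R1} implies, for every stopping time $\theta$,
\begin{equation}\label{eq:stop}
b_+(\Phi_\theta)\le X_\theta\le b_-(\Phi_\theta)\qquad\text{a.s.\ on }\{\theta<\infty\}.
\end{equation}
Indeed, $\log\Phi$ is a Brownian motion with drift, so by the strong Markov property
the open set $\{s>\theta:\Phi_s<\Phi_\theta\}$ accumulates at $\theta$. It therefore
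contains times $s_n\downarrow\theta$ at which the inequalities in \eqref{eq:R1} hold.
Then $X_{s_n}\ge b_+(\Phi_{s_n})\ge b_+(\Phi_\theta)$, and we let $n\to\infty$. For
the upper bound, use times at which $\Phi_s>\Phi_\theta$.

Now let $P$ and $\widetilde P$ be two solutions, with inventories $X$ and
$\widetilde X$. For $\varepsilon>0$, set
$\theta:=\inf\{t\ge0:P_t-\widetilde P_t>\varepsilon\}$. On $\{\theta<\infty\}$ we have
$X_\theta\ge\widetilde X_\theta+\varepsilon$, so \eqref{eq:stop}, applied to both
solutions, gives
\[
X_\theta>b_+(\Phi_\theta)\qquad\text{and}\qquad\widetilde X_\theta<b_-(\Phi_\theta).
\]
By \eqref{eq:regions} and the continuity of $v$, these inequalities describe open sets
of states. They thus persist on some interval $[\theta,\theta+\delta]$ with a random
$\delta>0$. By \eqref{eq:R2}, neither $\dd P^+$ nor $\dd\widetilde P^-$ charges this
closed interval, and on it we get
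\[
P_t-\widetilde P_t\le P_{\theta-}-\widetilde P_{\theta-}\le\varepsilon .
\]
This contradicts the definition of $\theta$. Hence $\theta=\infty$ a.s.\ for every
$\varepsilon>0$, that is, $P\le\widetilde P$. By symmetry, $P=\widetilde P$.
\end{proof}

\section{Regularity of $\overline V$ and of the Free Boundaries}
\label{sec:reg}

In \cite{FFR}, the continuous differentiability of $\overline V$ is a step towards
the theorem. We can now obtain it as a consequence. We also record the Lipschitz
property of the boundaries in the coordinates $(x,y)$ given by
$\varphi=e^{\gamma(x-y)/\eta}$, for which we use the geometric observation of
\cite[Section 7.1]{FFR}. Put $u(x,y):=v(x,e^{\gamma(x-y)/\eta})$ and
\[
c_+(y):=\sup\{x:u(x,y)=-K^+\},\qquad c_-(y):=\inf\{x:u(x,y)=K^-\}.
\]

\begin{corollary}
Under Assumption \ref{ass:C}, the following hold:
\begin{enumerate}
\item[(i)] $\overline V\in C^1(\R\times(0,\infty))$ and $\overline V_x=\overline v$.
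\item[(ii)] $c_\pm$ are bounded, and $0\le c_\pm(y+h)-c_\pm(y)\le h$ for all
$y\in\R$ and $h\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Proof of (i).} Let $\widehat P$ be optimal at $(x,\varphi)$. The function
$h\mapsto\overline V(x+h,\varphi)$ is convex, because $J$ is jointly convex in
$(x,P)$. It is touched from above at $h=0$ by $h\mapsto J_{x+h,\varphi}(\widehat P)$,
whose derivative there is $\Lambda_0=\overline v(x,\varphi)$ by \eqref{eq:dom} and
Proposition \ref{prop:key}. Hence $\overline V_x$ exists and equals the continuous
function $\overline v$.

For fixed $x$, write $J_{x,\varphi}=J^0+\varphi J^1$, where $J^0$ and $J^1$ are defined
as in \eqref{eq:V} with the weights $e^{-\rho t}$ and
$e^{-\rho t}e^{\gamma W_t-\gamma^2t/2}$ in place of $D_t$. In particular,
$\overline V(x,\cdot)$ is concave. Let $d$ be one of its one-sided derivatives at
$\varphi$, let $\varphi_n\to\varphi$ strictly from that side, and let $P^n$ be optimal at
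$(x,\varphi_n)$. As $J^1(P^n)$ is a supergradient at $\varphi_n$, we have
\[
J^1(P^n)\to d,\qquad J^0(P^n)\to\overline V(x,\varphi)-\varphi d .
\]
So $(P^n)$ is minimising at $(x,\varphi)$. The proof of Proposition \ref{prop:exist},
with \eqref{eq:fubini} and Fatou's lemma applied to the two weights separately,
produces a control $P$ with $J^1(P)\le d$ and
$J^0(P)\le\overline V(x,\varphi)-\varphi d$. Then $P$ is optimal and both inequalities
are equalities. By Theorem \ref{thm:main}, $d=J^1(\widehat P)$ for either side, so
$\overline V_\varphi$ exists.

Finally, $\overline V(x,\varphi)=\overline V(0,\varphi)+\int_0^x\overline v(z,\varphi)\,\dd z$
is jointly continuous. By concavity, $\overline V_\varphi$ is the supremum of the right
difference quotients and the infimum of the left ones. It is thus both lower and
upper semicontinuous.

\emph{Proof of (ii).} By Proposition \ref{prop:game}(i), for $h\ge0$ we have
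$u(x,y+h)\le u(x,y)\le u(x+h,y+h)$. The first inequality gives
$c_\pm(y)\le c_\pm(y+h)$, and the second gives $c_\pm(y+h)\le c_\pm(y)+h$. Boundedness
follows from \eqref{eq:regions} and Proposition \ref{prop:game}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} P.~Bank and F.~Riedel, \emph{Optimal consumption choice with
intertemporal substitution}, Ann. Appl. Probab., 11 (2001), pp.~750--788.

\bibitem{Bo} F.~Boetius, \emph{Bounded variation singular stochastic control and
Dynkin game}, SIAM J. Control Optim., 44 (2005), pp.~1289--1321.

\bibitem{CH} A.~Cadenillas and U.~G. Haussmann, \emph{The stochastic maximum
principle for a singular control problem}, Stochastics Stochastics Rep., 49 (1994),
pp.~211--237.

\bibitem{CCF} A.~Calvia, F.~Cannerozzi, and G.~Ferrari, \emph{Optimal policy
characterization for a class of multi-dimensional ergodic singular stochastic control
problems}, preprint, arXiv:2510.11158, 2025.

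\bibitem{CK} J.~Cvitani\'c and I.~Karatzas, \emph{Backward stochastic differential
equations with reflection and Dynkin games}, Ann. Probab., 24 (1996), pp.~2024--2056.

\bibitem{DF} J.~Dianetti and G.~Ferrari, \emph{Multidimensional singular control and
related Skorokhod problem: sufficient conditions for the characterization of optimal
controls}, arXiv:2103.08487, 2021.

\bibitem{FFR} S.~Federico, G.~Ferrari, and N.~Rodosthenous, \emph{Two-sided singular
control of an inventory with unknown demand trend} (extended version),
arXiv:2102.11555, 2021.

\bibitem{FP} S.~Federico and H.~Pham, \emph{Characterization of the optimal boundaries
in reversible investment problems}, SIAM J. Control Optim., 52 (2014), pp.~2180--2223.

\bibitem{GT} X.~Guo and P.~Tomecek, \emph{Connections between singular control and
optimal switching}, SIAM J. Control Optim., 47 (2008), pp.~421--443.

\bibitem{HT} J.~M. Harrison and M.~I. Taksar, \emph{Instantaneous control of Brownian
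motion}, Math. Oper. Res., 8 (1983), pp.~439--453.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic
Processes}, 2nd ed., Springer, Berlin, 2003.

\bibitem{JKPR} J.~Jeon, T.~Kim, J.~Park, and A.~M. Reppen, \emph{Finite-horizon
reversible investment under multi-factor dynamics}, preprint, arXiv:2609.36405, 2026.

\bibitem{KW} I.~Karatzas and H.~Wang, \emph{Connections between bounded-variation
control and Dynkin games}, in Optimal Control and Partial Differential Equations, IOS
Press, Amsterdam, 2001.

\bibitem{Ko} J.~Koml\'os, \emph{A generalization of a problem of Steinhaus}, Acta
Math. Acad. Sci. Hungar., 18 (1967), pp.~217--229.

\bibitem{Kr} {\L}.~Kruk, \emph{Optimal policies for $n$-dimensional singular
stochastic control problems. Part I: The Skorokhod problem}, SIAM J. Control Optim.,
38 (2000), pp.~1603--1622.

\end{thebibliography}

\end{document}
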